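# Hetero-Chiral Binding Preference Is Equivalent to Reflection Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing hetero-chiral (D–L) with homo-chiral (L–L) complexes calls for a scoring function that is unchanged by reflection. Such a function may still prefer one kind of complex, and we determine when it does so for every molecule. Across a separating plane, every molecule binds its mirror image at least as well as its own copy if and only if the score is reflection positive. No nontrivial score has the opposite preference. In particular, London dispersion strictly favors D–L for every chiral molecule at every temperature. Without a separating plane the roles are exchanged: only a universal L–L preference is possible, and it is equivalent to positive definiteness. The results cover many-body scores with a cutoff and a decaying pair tail. In the reflection positive case, the D–L advantage is exactly half the squared distance between the latent codes of the two enantiomers.

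## 1 Introduction

D-peptides resist proteases, which makes them attractive binders for natural L-proteins. Yang et al. (2026) design them with a model trained only on L–L complexes. Their axial feature injection gives a structure $X$ and its inversion $-X$ latent codes $c(X)$ and $c(-X)$ that are distinct but close.

Their evaluation raises a further question. To compare L–L and D–L interfaces, they adopt an $E(3)$-invariant score. Under this score most models still do worse on D–L tasks, while in the wet lab their D-peptide and its enantiomer bind with similar affinity. Now $E(3)$-invariance equates L–L with D–D, and D–L with L–D, but it does not relate L–L to D–L. So we ask:

> *Can a mirror-symmetric scoring function have a built-in preference for L–L or for D–L binding, and which functions do?*

For unrelated molecules $X$ and $Y$ there can be no universal sign, since replacing $Y$ by $-Y$ reverses it. The meaningful comparison is between $(X,X)$ and $(X,-X)$, where $X$ is a molecule, a conformational ensemble or a whole library. Our contributions are as follows.

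(1) For binding across a plane, we prove that universal D–L preference is equivalent to reflection positivity, and that no nontrivial score has a universal L–L preference.

(2) For reflection positive scores, we identify the D–L advantage with $\frac12\|c(X)-c(-X)\|^2$ for a code $c$ determined by the score. For London dispersion it is positive for every chiral molecule.

(3) For unrestricted binding we prove the opposite classification. Together, the two results show that every score with short-range repulsion exhibits both preferences.

## 2 Related Works

**Chirality aware models.** Axial vectors (Yang et al., 2026), determinant kernels (Shi et al., 2026) and pseudoscalar channels (Wedig et al., 2026) let a network separate enantiomers. These works study the representation. We study the binding score.

**Chiral discrimination by central forces.** Weak-coupling and multipole expansions give the leading discriminating terms (Craig & Schipper, 1975). Salem et al. (1987) traced the effect to terms involving three atoms of each molecule. In a model of tripod-shaped amphiphiles, Andelman & de Gennes (1988) and Andelman (1989) found that van der Waals forces favor hetero-chiral pairs, whereas charges can favor homo-chiral ones. Andelman & Orland (1993) found both signs numerically for small molecules. These results concern particular shapes or expansions. We know of no earlier classification for arbitrary molecules. The electric–magnetic dispersion term of Craig et al. (1971) is a different mechanism and is not treated here.

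**Reflection positivity.** This notion comes from field theory and statistical mechanics (Osterwalder & Schrader, 1973; Fröhlich et al., 1978). Kenneth & Klich (2006) proved that mirror-image dielectric bodies attract. The closest work to ours is Bachas (2007), who used the associated Schwarz inequality to show that the best orientation of a conjugate pair is mirror symmetric. Lukatsky & Shakhnovich (2006) found a related statistical self-attraction of random protein surfaces.

Our implication (c)⇒(b) below is the same Schwarz argument, and (c)⇔(d) is essentially the classical Källén–Lehmann representation. The new parts are the converse (a)⇒(c), the two impossibility statements, strictness for all chiral molecules, and the unrestricted classification.

## 3 Method

### 3.1 Preliminary

A *cluster* is a finite multiset of atoms in $\mathbb R^3$, with types in a finite set $\mathcal T$. We write $\sqcup$ for the union of multisets. A *molecule* $X$ is a cluster with distinct atom positions and centroid $0$. It is *chiral* if $-X$ is not a proper rotation of $X$.

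A *score* $W(F,G)\in[-\infty,\infty)$ is minus the interaction energy of two clusters in units of $k_BT$, so larger values mean stronger binding. It is defined whenever $F$ and $G$ share no position, and it satisfies three conditions.

- **(S1) Symmetry.** $W(F,G)=W(G,F)=W(gF,gG)$ for $g\in E(3)$, and $W(F,\emptyset)=0$.
- **(S2) Continuity.** $e^{W}$ is continuous in the atom positions.
- **(S3) Locality.** There are $r_0>0$, $p>3$ and functions $w_{ab}=w_{ba}$, with $|w_{ab}(r)|\le Cr^{-p}$ for $r>r_0$, such that
$$W(F\sqcup F',G\sqcup G')=W(F,G)+W(F',G')+w(F,G')+w(F',G)$$
whenever $F\sqcup G$ is at distance greater than $r_0$ from $F'\sqcup G'$. Here $w(F,G)$ is the sum of $w_{ab}(|x-y|)$ over atoms $x\in F$ and $y\in G$, whose types are $a$ and $b$.

The score is *pair-additive* if $W=w$ at all distances, and it has a *finite cutoff* if $w=0$ beyond $r_0$. Examples include Lennard-Jones and screened Coulomb interactions. Another is $U(F)+U(G)-U(F\sqcup G)$, where $U$ is a sum of atomic energies computed by a continuous $E(3)$-invariant message-passing network with a cutoff.

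A symmetric kernel is *positive semidefinite* (PSD) if all its finite Gram matrices are.

### 3.2 Hetero-chiral preference across an interface

Put $\theta=\mathrm{diag}(1,1,-1)$ and $\sigma=\mathrm{diag}(1,-1,1)$. A *pose* is a cluster in the half-space $z>0$. An *ensemble* $X$ is a compactly supported probability law on poses with distinct atom positions, invariant under rotations about the $z$-axis. It may mix orientations, conformations and sequences. Its mirror image $-X$ is its image under $\sigma$.

The half-turn $\theta\sigma$ carries the second partner to the other side of the plane. The *affinity* is the Boltzmann average
$$Z(X,Y)=\mathbb E_{F\sim X,\;G\sim Y}\;e^{W(F,\theta\sigma G)}.$$

A molecule $X$ and a number $\rho>\max_{x\in X}|x|$ give the ensemble $QX+\rho e_3$, with $Q$ uniform in $SO(3)$. The two meanings of $-X$ agree, because $-\sigma Q$ is also uniform in $SO(3)$. We write $Z_\rho(X,Y)$ for the affinity of two such ensembles. Thus $-\log Z_\rho$ is the potential of mean force between freely rotating molecules whose centers are $2\rho$ apart.

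On poses, define the symmetric kernel
$$f_2(F,G)=e^{W(F,\theta G)}-1 .$$
We call $W$ *reflection positive* if $f_2$ is PSD.

**Theorem 3.1 (Universal D–L preference).** *For any score, the following are equivalent.*

*(a) $Z_\rho(X,-X)\ge Z_\rho(X,X)$ for every molecule $X$ and every admissible $\rho$.*

*(b) $Z(X,-X)\ge Z(X,X)$ for every ensemble $X$.*

*(c) $W$ is reflection positive.*

*For a pair-additive score, they are also equivalent to:*

*(d) There is a measure $\mu$ on $(0,\infty)$, with values in PSD matrices indexed by $\mathcal T$, such that*
$$w_{ab}(r)=\int\frac{e^{-mr}}{r}\,d\mu_{ab}(m)\qquad(r>0).$$

The temperature is fixed in (a), but (d) is preserved by positive rescaling. So a pair force field that always favors D–L at one temperature does so at every temperature.

One might expect that reversing the sign of the energy reverses the preference. In fact, no score does.

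**Theorem 3.2 (No universal L–L preference).** *If $Z_\rho(X,X)\ge Z_\rho(X,-X)$ for every molecule $X$ and every admissible $\rho$, then $W$ vanishes on all pairs of clusters strictly separated by a plane.*

Both theorems are proved in Appendix A. The main step starts from a signed combination $\nu$ of clusters for which $f_2(\nu,\nu)$ has sign $\epsilon$. We place $n$ filtered copies of $\nu$ far apart in an asymmetric pattern, and show that the resulting chiral preference has sign $\epsilon^n$. Five copies turn any failure of positivity into an L–L preference. Six copies always give a D–L preference. We then realize the signed combination by a single rigid molecule.

### 3.3 Chirality discrepancy as a binding advantage

Write $\Delta(X,Y)=Z(X,-Y)-Z(X,Y)$ for the stereo-selectivity.

**Theorem 3.3 (Affinity code).** *If $W$ is reflection positive, there is a map $c$ from ensembles to a Hilbert space such that*
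$$Z(X,Y)=1+\langle c(X),c(-Y)\rangle,\qquad \Delta(X,Y)=\tfrac12\big\langle c(X)-c(-X),\,c(Y)-c(-Y)\big\rangle. \tag{1}$$
*Suppose further that $W$ is pair-additive and that the rows $(w_{ab})_{b\in\mathcal T}$, as functions of $r$, are nonzero and pairwise distinct. Then $c$ is injective. Hence*
$$Z(X,-X)-Z(X,X)=\tfrac12\|c(X)-c(-X)\|^2>0$$
*for every ensemble $X\ne-X$, and in particular for every chiral molecule.*

The condition on rows only removes invisible and duplicate atom types. At weak coupling, this code also has the stability that Yang et al. (2026) seek in a learned code: enantiomers lie much closer together than different molecules.

**Proposition 3.4 (Encoding stability).** *Let $W$ be pair-additive and satisfy (d). Let $c_\beta$ be the code of $\beta W$, and fix molecules $X,X'$ and an admissible $\rho$. As $\beta\to0$,*
$$\|c_\beta(X)-c_\beta(-X)\|=O(\beta^{3/2}).$$
*If the orientational averages of $W$ for $(X,-X)$ and $(X',-X')$ differ, then $\|c_\beta(X)-c_\beta(X')\|\ge\kappa\beta^{1/2}$ for some $\kappa>0$.*

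The first estimate is the three-atom principle of Salem et al. (1987), expressed through the code. Proofs are in Appendix A.6.

### 3.4 Binding without a separating plane

Call $W$ *regular* if $e^W$ extends continuously to clusters that share positions. The value $0$ is allowed, so Lennard-Jones scores are regular. Define
$$f_3(F,G)=e^{W(F,G)}-1,\qquad K(X,Y)=\int_{SE(3)}f_3(X,gY)\,dg .$$
Here $dg$ is Lebesgue measure on translations times the uniform probability on rotations. Thus $-K/2$ is the second virial coefficient, and interlocking poses are included.

**Theorem 3.5 (Unrestricted binding).** *Let $W$ be regular.*

*(i) $K(X,X)\ge K(X,-X)$ for every molecule $X$ if and only if $f_3$ is PSD. For a pair-additive score, this holds exactly when $w_{ab}(|x-y|)$ is a finite PSD kernel on atoms.*

*(ii) If $K(X,-X)\ge K(X,X)$ for every molecule $X$, then $W=0$.*

## 4 Application to Scoring Functions

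### 4.1 London dispersion

The London attraction is $w_{ab}(r)=\beta C_{ab}r^{-6}$. In atomic units, the Casimir–Polder formula
$$C_{ab}=\frac3\pi\int_0^\infty\alpha_a(i\omega)\alpha_b(i\omega)\,d\omega$$
exhibits $C$ as a Gram matrix of polarizabilities. The geometric mixing rule also gives a PSD matrix. Since $r^{-6}=\frac1{24}\int_0^\infty m^4e^{-mr}r^{-1}dm$, condition (d) holds, and Theorem 3.3 gives the following.

**Corollary 4.1.** *Let $C$ be PSD with nonzero, distinct rows. Under London dispersion, $Z_\rho(X,-X)>Z_\rho(X,X)$ for every chiral molecule, every $\beta>0$ and every admissible $\rho$.*

### 4.2 Libraries and stereo-selectivity

**Corollary 4.2.** *Let $W$ be reflection positive. If target $X$ and binder $Y$ are drawn independently from the same distribution on a finite library of ensembles, then $\mathbb E\,Z(X,-Y)\ge\mathbb E\,Z(X,Y)$. Moreover, all ensembles satisfy*
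$$Z(X,Y)^2\le Z(X,-X)\,Z(Y,-Y),\qquad \Delta(X,Y)^2\le\Delta(X,X)\,\Delta(Y,Y).$$

*Proof.* By (1), $\mathbb E\Delta(X,Y)=\frac12\|\mathbb E[c(X)-c(-X)]\|^2$. The other claims are the Cauchy–Schwarz inequality in (1), using $\|c(-Y)\|=\|c(Y)\|$. ∎

Thus no complex is stronger than both of the corresponding racemic pairs. Also, a binder's ability to tell itself from its own enantiomer bounds its stereo-selectivity toward every target.

### 4.3 Cutoffs and repulsion

**Corollary 4.3.** *(i) If $W$ has a finite cutoff and $f_2\ne0$, then $Z_\rho(X,-X)-Z_\rho(X,X)$ takes both signs.*

*(ii) If $W$ is regular and $W(\{x\},\{x\})<0$ for some atom $x$, then this difference and $K(X,-X)-K(X,X)$ each take both signs.*

*Proof.* By Theorems 3.1, 3.2 and 3.5, it suffices to show that the relevant kernel is not PSD.

(i) Suppose $f_2$ is PSD, and put $\psi(s)=f_2(F,F+se_3)$. Cauchy–Schwarz and translation invariance give $\psi(s)^2\le\psi(0)\psi(2s)$. Since $\psi$ vanishes for large $s$, it vanishes for all $s>0$, and by continuity at $0$. A PSD kernel with zero diagonal is zero, a contradiction.

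(ii) We have $f_3(\{x\},\{x\})<0$. By continuity, $f_2(\{x\},\{x\})<0$ when $x$ is near the plane. ∎

| Score | Across a plane | Unrestricted |
|---|---|---|
| London dispersion | always D–L | undefined (singular) |
| Gaussian overlap $e^{-r^2}$ | both signs | always L–L or equal |
| Lennard-Jones | both signs | both signs |
| Regular cutoff network with repulsion | both signs | both signs |

The Gaussian is a PSD kernel on $\mathbb R^3$, but it fails (d) because $re^{-r^2}$ is not monotone.

## 5 Conclusion and Discussion

No nontrivial mirror-symmetric score in our class is neutral between L–L and D–L. Across a plane, the only possible universal preference is D–L, and London dispersion has it. Without the plane, the only possible one is L–L. A gap between the two kinds of complex can therefore come from the score itself.

Our results concern signs of thermal averages. They do not predict the gap for optimized peptides in concave pockets, and they do not explain any particular measured affinity. The molecules built in the converse proofs are large, disconnected point clouds. Whether the same classification holds within bonded polypeptides remains open.

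## References

Andelman, D. Chiral discrimination and phase transitions in Langmuir monolayers. *J. Am. Chem. Soc.* 111, 6536, 1989.

Andelman, D. and de Gennes, P.-G. Chiral discrimination in a Langmuir monolayer. *C. R. Acad. Sci. Paris* 307, 233, 1988.

Andelman, D. and Orland, H. Chiral discrimination in solutions and in Langmuir monolayers. *J. Am. Chem. Soc.* 115, 12322, 1993.

Bachas, C. P. Comment on the sign of the Casimir force. *J. Phys. A* 40, 9089, 2007. arXiv:quant-ph/0611082.

Craig, D. P., Power, E. A., and Thirunamachandran, T. The interaction of optically active molecules. *Proc. R. Soc. A* 322, 165, 1971.

Craig, D. P. and Schipper, P. E. Electrostatic terms in the interaction of chiral (optically active) molecules. *Proc. R. Soc. A* 342, 19, 1975.

Derjaguin, B. Untersuchungen über die Reibung und Adhäsion, IV. *Kolloid-Z.* 69, 155, 1934.

Fröhlich, J., Israel, R., Lieb, E. H., and Simon, B. Phase transitions and reflection positivity. I. *Commun. Math. Phys.* 62, 1, 1978.

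Kenneth, O. and Klich, I. Opposites attract: a theorem about the Casimir force. *Phys. Rev. Lett.* 97, 160401, 2006.

Lukatsky, D. B. and Shakhnovich, E. I. Enhanced self-attraction of proteins and its evolutionary implications. arXiv:q-bio/0603017, 2006.

Osterwalder, K. and Schrader, R. Axioms for Euclidean Green's functions. *Commun. Math. Phys.* 31, 83, 1973.

Salem, L. et al. Chirality forces. *J. Am. Chem. Soc.* 109, 2887, 1987.

Shi, R. et al. Learning molecular chirality via chiral determinant kernels. arXiv:2602.07415, 2026.

Wedig, S. et al. Rem3Di: Learning smooth, chiral 3D molecular descriptors from atomistic foundation models. arXiv:2607.19977, 2026.

Widder, D. V. *The Laplace Transform*, Chapter VI. Princeton University Press, 1941.

Yang, Z. et al. Cross-chirality generalization by axial vectors for hetero-chiral protein-peptide interaction design. *ICML*, 2026. arXiv:2602.20176.

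## A Theory Details

### A.1 Setup and notation

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

**Lemma A.1 (Consequences of locality).** *Fix a bound on the number of atoms.*

*(i) For $\delta>0$, the function $e^W$ is bounded on pairs at distance at least $\delta$. For regular scores, $\delta=0$ is allowed.*

*(ii) At distance $r>r_0$, we have $W=w$ and $|e^W-1|\le Cr^{-p}$.*

*(iii) Let $X=\bigsqcup F_\alpha$ and $Y=\bigsqcup G_\beta$ have pieces of diameter at most $R$. If distinct pieces of $X$, and distinct pieces of $Y$, are more than $R+2r_0$ apart, then $W(X,Y)=\sum_{\alpha,\beta}W(F_\alpha,G_\beta)$.*

*Proof.* For (i), join atoms at distance at most $r_0$. By (S3), $W$ is a sum over connected components plus bounded pair terms. Up to translation, each component ranges over a compact set, so (S2) applies. Part (ii) is (S3) with two empty clusters. In (iii), each piece is within $r_0$ of at most one other piece, so (S3) and (ii) give the formula. ∎

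We treat the two geometries together. For $d=2$, clusters are poses, $f=f_2$, and $E(2)$ acts on the horizontal coordinates. For $d=3$, the score is regular and $f=f_3$. In both cases $f$ is symmetric and $E(d)$-invariant. Translation by $t\in\mathbb R^d$ is written $\tau_t$.

Extend $f$ bilinearly to finite real *combinations* $\nu=\sum\lambda_\alpha[F_\alpha]$. Call $\nu$ *balanced* if $\sum\lambda_\alpha=0$. Since $f(\emptyset,\cdot)=0$, adding a multiple of $[\emptyset]$ balances $\nu$ without changing any value of $f$. On balanced combinations, the kernels $f$ and $1+f$ agree. We multiply combinations by the rule $[F][G]=[F\sqcup G]$.

Define
$$S(\nu,\nu')=\int_{E(d)}\det(Q)\,f(\nu,g\nu')\,dg,\qquad g=(Q,t),\quad dg=dQ\,dt,$$
where each component of $O(d)$ has mass one. By Lemma A.1, the integrand is $O((1+|t|)^{-p})$. The form $S$ is symmetric, and $S(\sigma\nu,\nu')=-S(\nu,\nu')$. For $d=3$,
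$$S([X],[X])=K(X,X)-K(X,-X).$$

### A.2 Transferring a sign from $f$ to $S$

**Lemma A.2 (Five and six copies).** *Suppose $\epsilon f(\nu,\nu)>0$ with $\epsilon=\pm1$, and let $n\in\{5,6\}$. Then $\epsilon^nS(\Lambda,\Lambda)>0$ for some combination $\Lambda$.*

*Proof.* Assume that $\nu$ is balanced.

**Step 1 (Filter to frequencies of one sign).** The function $q(t)=\epsilon f(\nu,\tau_t\nu)$ is continuous, even and $O((1+|t|)^{-p})$. Its Fourier transform $\hat q$ is therefore real, even and continuous. If $\hat q\le0$ everywhere, Gaussian summation would give $q(0)\le0$. Hence $\hat q(\xi_0)>0$ for some $\xi_0\neq0$.

Choose a real even Schwartz function $\chi$ such that $\hat\chi$ has compact support in $\{\hat q>0\}$ and $\hat\chi(\xi_0)\ne0$. Put $h=q*\chi*\chi$. Then $\hat h$ is continuous, nonnegative, compactly supported, and positive at $\xi_0$.

For $0<\delta<1$, define
$$\nu^\delta=\delta^d\sum_{x\in\delta\mathbb Z^d,\ |x|\le1/\delta}\chi(x)\,\tau_x\nu,\qquad h^\delta(t)=\epsilon f(\nu^\delta,\tau_t\nu^\delta).$$
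The combination $\nu^\delta$ is balanced. The value $h^\delta(t)$ is a Riemann sum for $h(t)$, so $h^\delta\to h$ pointwise as $\delta\to0$. The inequality $1+|t|\le(1+|t+x'-x|)(1+|x|)(1+|x'|)$ gives, uniformly in $\delta$,
$$|h^\delta(t)|,\ |h(t)|\le C(1+|t|)^{-p}. \tag{2}$$

**Step 2 (Choose the pattern).** Let $u_1,\dots,u_n\in\mathbb R^d$ be the vertices of a regular polygon on a unit circle centered at $0$. Choose $Q_j\in SO(d)$ with $Q_j\xi_0=|\xi_0|u_j$. On $(\mathbb R^d)^n$, put
$$H(t_1,\dots,t_n)=\prod_j h(Q_j^{-1}t_j),$$
and define $H^\delta$ in the same way from $h^\delta$. Then $\hat H\ge0$, and $\hat H$ is positive at $\xi^*=(|\xi_0|u_j)_j$.

Infinitesimal motions $y=(s,\Omega)\in\mathbb R^d\times\mathfrak{so}(d)$ form a space of dimension $\ell=d(d+1)/2\le6$. For points $v_1,\dots,v_n$, set $A_vy=(s+\Omega v_j)_j$. The zeros of a nonzero infinitesimal motion lie on a line, so $A_u$ is injective. Moreover $\xi^*\perp\operatorname{ran}A_u$, because $\sum u_j=0$ and $u_j\cdot\Omega u_j=0$.

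By injectivity, the orthogonal projection onto $(\operatorname{ran}A_v)^\perp$ is continuous in $v$ near $u$. So $\hat H$ is positive somewhere on $(\operatorname{ran}A_v)^\perp$ for all $v$ near $u$. Fix such a $v$ in general position: all pairwise distances are distinct, and any $d+1$ of the points are affinely independent.

For $y\ne0$, at most two of the vectors $s+\Omega v_j$ vanish. Compactness of the unit sphere then shows that
$$\text{at least two indices } j \text{ satisfy } |s+\Omega v_j|\ge\kappa|y|. \tag{3}$$
By (2), both $H(A_vy)$ and $H^\delta(A_vy)$ are $O((1+|y|)^{-2p})$. This bound is integrable, since $2p>\ell$.

Up to a positive constant, the restriction of $H$ to $\operatorname{ran}A_v$ is the inverse Fourier transform of
$$\eta\mapsto\int_{(\operatorname{ran}A_v)^\perp}\hat H(\eta+\xi)\,d\xi .$$
This function is continuous and compactly supported. Fourier inversion at $\eta=0$ gives
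$$\int H(A_vy)\,dy=\kappa\int_{(\operatorname{ran}A_v)^\perp}\hat H>0 .$$
By dominated convergence, we can fix $\delta$ such that $J=\int H^\delta(A_vy)\,dy>0$.

**Step 3 (Spread the copies).** For large $L$, put
$$\nu_j=Q_j\nu^\delta,\qquad \Lambda_L=\prod_{j=1}^n\tau_{Lv_j}\nu_j .$$
For $g=(Q,t)$, write $g_L=(Q,Lt)$. Then
$$S(\Lambda_L,\Lambda_L)=L^d\int_{E(d)}\det(Q)\,f(\Lambda_L,g_L\Lambda_L)\,dg. \tag{4}$$
Let $V=\{v_1,\dots,v_n\}$, and let $D(g)$ be the second largest of the $n$ numbers $\operatorname{dist}(v_i,gV)$. We claim that
$$|f(\Lambda_L,g_L\Lambda_L)|\le C(1+LD(g))^{-2p}. \tag{5}$$

When $LD(g)$ is below any fixed constant, this follows from Lemma A.1(i). When it is large, replace $f$ by $1+f$ and fix one cluster $G$ in the expansion of $g_L\Lambda_L$. For $d=2$, read $\theta G$ for $G$ in the rest of this paragraph. Two factors of $\Lambda_L$ lie at distance at least $LD(g)/2$ from $G$, and at distance greater than $r_0$ from all other factors. By (S3), each such factor $\sum\lambda_\alpha[F_\alpha]$ splits off as the number
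$$\sum_\alpha\lambda_\alpha e^{w(F_\alpha,G)}=\sum_\alpha\lambda_\alpha\big(e^{w(F_\alpha,G)}-1\big)=O\big((LD(g))^{-p}\big).$$
The remaining factor is bounded by Lemma A.1(i). Summing over the finitely many $G$ proves (5).

**Step 4 (Only motions near the identity contribute).** Suppose $D(g)=0$. Then $v_i=gv_{\pi(i)}$ for at least four indices $i$. Since the distances are distinct, $\{\pi(i),\pi(j)\}=\{i,j\}$ for any two of these indices. Hence $\pi(i)=i$ for each of them. So $g$ fixes $d+1$ affinely independent points and is the identity.

Near the identity, write $g=(e^\Omega,s)$ and $y=(s,\Omega)$. Then
$$\operatorname{dist}(v_i,gV)=|s+\Omega v_i|+O(|y|^2).$$
By (3), $D(g)\ge\kappa|y|$ on a small neighborhood $\mathcal U$ of the identity. Outside $\mathcal U$, continuity of $D$ and its linear growth in $t$ give $D(g)\ge\kappa(1+|t|)$. By (5), the complement of $\mathcal U$ contributes $O(L^{-2p})=o(L^{-\ell})$ to the integral in (4). This complement contains all improper motions.

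**Step 5 (Take the limit).** Inside $\mathcal U$, replace $y$ by $y/L$. For fixed $y$ and $x$,
$$g_L(Lv_j+x)=Lv_j+x+s+\Omega v_j+o(1).$$
The $n$ groups of atoms recede from each other. Conditions (S1)–(S3) therefore give
$$f(\Lambda_L,g_L\Lambda_L)\to\prod_jf(\nu_j,\tau_{s+\Omega v_j}\nu_j)=\epsilon^nH^\delta(A_vy).$$
Estimate (5) supplies the integrable bound $C(1+|y|)^{-2p}$. Haar measure has a positive continuous density in these coordinates, so
$$L^{\ell-d}S(\Lambda_L,\Lambda_L)\to\kappa\,\epsilon^nJ .$$
Any sufficiently large $L$ proves the lemma. ∎

### A.3 From combinations to rigid molecules

**Lemma A.3 (Rigid realization).** *Suppose $\epsilon S(\nu,\nu)>0$ for some combination $\nu$ and sign $\epsilon$.*

*If $d=3$, some molecule satisfies $\epsilon\,[K(X,X)-K(X,-X)]>0$.*

*If $d=2$, some molecule and admissible $\rho$ satisfy $\epsilon\,[Z_\rho(X,-X)-Z_\rho(X,X)]>0$.*

*Proof.* **Step 1 (Integrate over the gap).** For $d=3$, put $\widetilde S=S$. For $d=2$, let $\nu_s$ be $\nu$ raised by $se_3$, and put
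$$\widetilde S(\nu,\nu')=\int_0^\infty S(\nu,\nu'_s)\,ds .$$
This converges because $p>3$. Vertical translation invariance shows that $S(\nu_s,\nu'_{s'})$ depends only on $s+s'$.

We claim that $\epsilon\widetilde S$ is positive on some combination. Suppose not, and put
$$B(s)=-\epsilon\int_s^\infty S(\nu,\nu_r)\,dr .$$
Evaluating $\widetilde S$ on $\nu_s-\nu_{s'}$ gives $B(2s)+B(2s')\ge2B(s+s')$. So the continuous function $B$ is convex. It tends to $0$ at infinity, hence it is nonincreasing. This contradicts $B'(0)=\epsilon S(\nu,\nu)>0$.

**Step 2 (Remove the signs).** Take a combination on which $\epsilon\widetilde S$ is positive. Approximate its coefficients by rationals and clear denominators. Replace each $-[F]$ by $[\sigma F]$ and discard empty clusters; neither change affects $\widetilde S$. We obtain
$$\nu=\sum_{\alpha=1}^M[F_\alpha],\qquad \epsilon\widetilde S(\nu,\nu)>0 .$$
By dominated convergence, $\widetilde S$ is continuous in the atom positions. So we may assume that the positions within each $F_\alpha$ are distinct.

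**Step 3 (The case $d=3$).** Choose distinct points $o_\alpha$ and put $X_L=\bigsqcup_\alpha(F_\alpha+Lo_\alpha)$. For large $L$, Lemma A.1(iii) gives
$$1+f(X_L,g(\pm X_L))=\prod_{\alpha,\beta}(1+f_{\alpha\beta}(g)),$$
where $f_{\alpha\beta}$ is the value of $f$ on the corresponding pair of pieces. For $g=(Q,t)$,
$$|f_{\alpha\beta}(g)|\le C\big(1+|t-L(o_\alpha\mp Qo_\beta)|\big)^{-p}.$$
If $(\alpha,\beta)\ne(\alpha',\beta')$, the points $o_\alpha\mp Qo_\beta$ and $o_{\alpha'}\mp Qo_{\beta'}$ differ for almost every $Q$. After translating $t$, dominated convergence gives $\int|f_{\alpha\beta}f_{\alpha'\beta'}|\,dg\to0$.

All factors are bounded, so only the linear terms of the product survive. Hence
$$K(X_L,X_L)-K(X_L,-X_L)\to S(\nu,\nu).$$
Take $L$ large and translate the centroid to the origin.

**Step 4 (The molecule for $d=2$).** Let $\Gamma$ be the group of four diagonal matrices in $SO(3)$. Choose rotations $Q_\alpha$ such that the $4M$ vectors $\gamma Q_\alpha e_3$, with $\gamma\in\Gamma$, are distinct. Put
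$$X_\rho=\bigsqcup_{\gamma,\alpha}\gamma Q_\alpha(F_\alpha-\rho e_3).$$
Its centroid is $0$, since the elements of $\Gamma$ sum to zero.

Choose $\delta>0$ so that all atoms of the $F_\alpha$ have height at least $2\delta$. Since $|x-\rho e_3|=\rho-x_3+O(1/\rho)$, the molecule lies in the ball of radius $\rho-\delta$ for large $\rho$. Thus $\rho$ is admissible, and all poses of $X_\rho$ have height at least $\delta$.

The mirror image $-X_\rho$ has the same form, with $\sigma F_\alpha$ in place of $F_\alpha$. Indeed,
$$-Q(F-\rho e_3)=(-Q\sigma)(\sigma F-\rho e_3).$$

For $Y=\pm X_\rho$, we have
$$Z_\rho(X_\rho,-Y)-1=\mathbb E_{Q,Q'}\,f(QX_\rho+\rho e_3,\;Q'Y+\rho e_3).$$
By Lemma A.1(iii), $1+f$ is a product over pairs of pieces. In any orientation, at most one piece of each molecule comes below height $\kappa\rho$. So all factors but one are $1+O(\rho^{-p})$, and the remaining factor is bounded. The expectation therefore equals the sum of the expectations for single pairs of pieces, up to $O(\rho^{-p})=o(\rho^{-3})$.

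**Step 5 (One pair of pieces).** We use the scaling of Derjaguin (1934) to prove
$$\rho^3\,\mathbb E\,f\big(Q(F-\rho e_3)+\rho e_3,\;Q'(G-\rho e_3)+\rho e_3\big)\to\frac1{16\pi}\int_0^\infty\!\!\int_{SE(2)}f(F,gG+se_3)\,dg\,ds. \tag{6}$$

For $u\in\mathbb R^2$ with $|u|\le\frac12$, let $T(u)$ be the smallest rotation taking $-e_3$ to $(u,-\sqrt{1-|u|^2})$. Write $Q=T(u)R$, where $R$ is a rotation about the $z$-axis, and likewise $Q'=T(u')R'$. Rotations outside this range contribute $O(\rho^{-p})$ to the expectation.

In these coordinates, Haar measure is $du\,dR/(4\pi\sqrt{1-|u|^2})$. The first cluster is
$$T(u)RF+\big(\rho u,\ \rho(1-\sqrt{1-|u|^2})\big).$$
Substitute $u=\zeta/\sqrt\rho$ and $u'=u+t/\rho$, so that $du\,du'=\rho^{-3}d\zeta\,dt$. The relative horizontal shift is $t$. Both vertical shifts tend to $|\zeta|^2/2$, and the first is at least $|\zeta|^2/2$.

Hence the value of $f$ tends to $f(RF,\tau_tR'G+|\zeta|^2e_3)$. It is bounded by $C(1+|t|+|\zeta|^2)^{-p}$, which is integrable on $\mathbb R^2\times\mathbb R^2$ because $p>3$. Dominated convergence and the substitution $s=|\zeta|^2$ give (6).

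Each pair $(\alpha,\beta)$ occurs $16$ times. Summing (6) gives
$$\rho^3\big[Z_\rho(X_\rho,-X_\rho)-Z_\rho(X_\rho,X_\rho)\big]\to\widetilde S(\nu,\nu)/\pi .$$
Take $\rho$ large. ∎

### A.4 Pair-additive scores

For atoms $x,y$ of types $a,b$, put $k(x,y)=w_{ab}(|x-\theta y|)$ if $d=2$, and $k(x,y)=w_{ab}(|x-y|)$ if $d=3$. Extend $k$ additively to clusters, so that $f=e^k-1$.

**Lemma A.4.** *The kernel $f$ is PSD if and only if $k$ is finite and PSD on atoms. For $d=2$, this is equivalent to (d).*

*Proof.* **Step 1 (Exponentiation).** If $k$ is finite and PSD, then $f=\sum_{n\ge1}k^n/n!$ is PSD by the Schur product theorem.

Conversely, let $f$ be PSD. If $k(x,y)=-\infty$, then $f(F,F)=-1$ for $F=\{x,y\}$, which is impossible. Cauchy–Schwarz for the PSD kernel $1+f=e^k$ gives
$$k(F,F)+k(G,G)-2k(F,G)\ge0 .$$
Every integer combination of atoms is a difference of two clusters. So the quadratic form $k$ is nonnegative on integer combinations, and hence on real ones.

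**Step 2 (Positivity implies (d)).** For $\eta\in\mathbb R^{\mathcal T}$, put $w_\eta=\sum\eta_a\eta_bw_{ab}$ and
$$P(z)=\int_{\mathbb R^2}w_\eta\big(\sqrt{|t|^2+z^2}\big)\,dt=2\pi\int_z^\infty r\,w_\eta(r)\,dr .$$
Given heights $z_i>0$ and real $\lambda_i$, consider
$$t\mapsto\sum_{i,j}\lambda_i\lambda_j\,w_\eta\big(\sqrt{|t|^2+(z_i+z_j)^2}\big).$$
This function is continuous, integrable and positive definite, so its integral is nonnegative. Thus $P(z+z')$ is a PSD kernel.

The Bernstein–Widder theorem (Widder, 1941) states that a continuous function on $(0,\infty)$ with this property equals $\int_{\mathbb R}e^{-mz}d\lambda(m)$ for a positive measure $\lambda$. Since $P(z)\to0$ at infinity, $\lambda$ is carried by $(0,\infty)$. Differentiating gives
$$r\,w_\eta(r)=\int e^{-mr}d\mu_\eta(m),\qquad d\mu_\eta=\frac{m}{2\pi}\,d\lambda\ge0 .$$
Polarization and uniqueness of Laplace transforms give measures $\mu_{ab}$ with $\sum\eta_a\eta_b\mu_{ab}=\mu_\eta$ for all $\eta$. This is (d).

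**Step 3 ((d) implies positivity).** Write $d\mu=M(m)\,d\bar\mu(m)$, where $\bar\mu$ is the trace measure and $M(m)$ is PSD. Put $\omega=\sqrt{m^2+|\xi|^2}$. For $z>0$ and $r=\sqrt{|t|^2+z^2}$, Weyl's identity reads
$$\frac{e^{-mr}}r=\frac1{2\pi}\int_{\mathbb R^2}\frac{e^{i\xi\cdot t-\omega z}}{\omega}\,d\xi .$$
For an atom $x=(t,z)$ of type $a$, define
$$\phi(x)(m,\xi)=(2\pi\omega)^{-1/2}\,e^{i\xi\cdot t-\omega z}\,M(m)^{1/2}e_a. \tag{7}$$
This lies in $L^2(d\bar\mu\,d\xi;\mathbb C^{\mathcal T})$, which we regard as a real Hilbert space. Weyl's identity gives $k(x,y)=\langle\phi(x),\phi(y)\rangle$. ∎

### A.5 Proofs of the classification theorems

*Proof of Theorem 3.1.* Assume (c). The continuous PSD kernel $f_2$ has a continuous feature map $\Phi$ with $f_2(F,G)=\langle\Phi(F),\Phi(G)\rangle$. Let $c(X)=\mathbb E_{F\sim X}\Phi(F)$ be its kernel mean embedding. By the definition of $Z$,
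$$Z(X,Y)=1+\langle c(X),c(-Y)\rangle .$$
Invariance under $\sigma$ gives $\langle c(-X),c(-Y)\rangle=\langle c(X),c(Y)\rangle$. Expanding the inner product now proves (1), and taking $Y=X$ proves (b).

Statement (a) is a special case of (b).

If (c) fails, then $f_2(\nu,\nu)<0$ for some $\nu$. Lemma A.2 with $n=5$ gives $S(\Lambda,\Lambda)<0$. Lemma A.3 then gives a molecule violating (a). Finally, Lemma A.4 gives (c)⇔(d). ∎

*Proof of Theorem 3.2.* If $f_2\ne0$, polarization gives $\nu$ with $f_2(\nu,\nu)\ne0$. Lemma A.2 with $n=6$ gives $S(\Lambda,\Lambda)>0$. By Lemma A.3, some molecule strictly prefers its mirror image, contrary to the hypothesis. Hence $f_2=0$. By (S1), $W$ vanishes on every pair strictly separated by a plane. ∎

*Proof of Theorem 3.5.* If $f_3$ is PSD, the function
$$t\mapsto\iint_{O(3)^2}\det(Q)\det(Q')\,f_3(QX,\tau_tQ'X)\,dQ\,dQ'$$
is continuous, integrable and positive definite. Its integral is therefore nonnegative, and it equals $2[K(X,X)-K(X,-X)]$.

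If $f_3$ is not PSD, Lemma A.2 with $n=5$ and Lemma A.3 give a molecule with $K(X,X)<K(X,-X)$. Together with Lemma A.4, this proves (i).

If $W\neq0$, polarization and the same two lemmas with $n=6$ give a molecule with $K(X,X)>K(X,-X)$. This proves (ii). ∎

### A.6 Injectivity and stability of the code

For a pair-additive score satisfying (d), put $\phi(F)=\sum_{x\in F}\phi(x)$, with $\phi$ as in (7). We may take
$$\Phi(F)=\bigoplus_{n\ge1}\frac{\phi(F)^{\otimes n}}{\sqrt{n!}}. \tag{8}$$

*Proof of Theorem 3.3.* Identity (1) was proved in Appendix A.5. It remains to prove injectivity.

**Step 1 ($\phi$ separates poses with distinct atom positions).** Suppose $\phi(F)=\phi(G)$. List the distinct positions $(t_j,z_j)$ that occur in $F$ or $G$. Let $\eta_j\in\mathbb R^{\mathcal T}$ be the type indicator of $F$ minus that of $G$ at position $j$. So $\eta_j$ is $0$, $\pm e_a$ or $e_a-e_b$.

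By (7), for $\bar\mu$-almost every $m$, the vectors $b_j=M(m)^{1/2}\eta_j$ satisfy
$$\sum_jb_j\,e^{i\xi\cdot t_j-\omega z_j}=0\qquad\text{for all }\xi .$$
Suppose some $b_j$ is nonzero, and let $z_*$ be the least height at which this happens. Multiplying by $e^{\omega z_*}$ shows that
$$\sum_{z_j=z_*}b_je^{i\xi\cdot t_j}\to0\qquad\text{as }|\xi|\to\infty .$$
But these $t_j$ are distinct, so the mean square of this sum over large disks tends to $\sum_{z_j=z_*}|b_j|^2>0$. This is a contradiction.

Hence $M(m)\eta_j=0$ almost everywhere, and so $w(r)\eta_j=0$ for all $r$. The condition on rows forces $\eta_j=0$ for every $j$. Thus $F=G$.

**Step 2 ($c$ separates ensembles).** Suppose $c(X)=c(Y)$. By (8), all tensor moments of $\phi(F)$ agree under the two laws. So the laws agree on the algebra generated by the constants and the continuous functions $F\mapsto\langle\phi(F),\psi\rangle$, where $\psi$ ranges over the Hilbert space. By Step 1, this algebra separates the points of the union of the two compact supports. The Stone–Weierstrass theorem gives $X=Y$.

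For a chiral molecule, the ensembles of $X$ and $-X$ have disjoint supports, so the strict inequality applies. ∎

*Proof of Proposition 3.4.* For any two vectors $x,x'$, the half-turn about an axis perpendicular to both sends them to $-x,-x'$. The first two moments of $\phi(QX+\rho e_3)$ are sums over single atoms and pairs of atoms. By invariance of Haar measure, they are the same for $X$ and $-X$.

Replacing $W$ by $\beta W$ multiplies $\phi$ by $\sqrt\beta$. Let $A$ be the maximum of $\|\phi(F)\|^2$ over the poses of $X$ and $-X$. Then (8) gives
$$\|c_\beta(X)-c_\beta(-X)\|^2\le4\sum_{n\ge3}\frac{(\beta A)^n}{n!}=O(\beta^3).$$

The first summand of (8) gives
$$\|c_\beta(X)-c_\beta(X')\|\ge\sqrt\beta\,\|\mathbb E_X\phi-\mathbb E_{X'}\phi\| .$$
The last norm is nonzero, because $\|\mathbb E_X\phi\|^2$ is the orientational average of $W$ for $(X,-X)$. ∎
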